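\documentclass[12pt, letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A short counting argument for an indirect procedure in receding horizon hybrid optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this work, a short proof is given for the correctness and finiteness theorems of Tavassoli's branch and bound algorithm for receding horizon optimal control of hybrid systems. As in the original analysis, the costs are non-negative and the subroutines are assumed to return the optimal values of their subproblems. It is shown that the algorithm finds the optimal cost whenever it terminates. It terminates within an explicit number of iterations if the problem is feasible and the jump costs have a positive lower bound. Both statements follow from one chain of inequalities, which counts how often the prefixes of a discrete sequence have been removed from the search set. No induction over the iterations and no case analysis is needed. The original iteration bound is worded as a strict inequality, which is false. The non-strict bound is proved, and an example attains it for every transition graph. A second example shows that the assumption on the subroutines cannot be dropped.
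\end{abstract}

\section{Introduction}

The state of a hybrid system evolves by continuous flows that are interrupted by discrete jumps \cite{R:HB}. Optimal control of such a system requires the choice of a sequence of jumps together with the continuous trajectories between them. In model predictive control (MPC), this choice is made repeatedly over a moving horizon.

Direct approaches discretize the time and solve a mixed integer program \cite{R:BM, R:MT}. Indirect approaches apply the hybrid maximum principle (HMP) to a given sequence of jumps \cite{R:PC, R:GZ}, so the sequence has to be found by other means. Tavassoli \cite{R:T} finds it by a branch and bound algorithm. The main result of that paper is that the algorithm is correct \cite[Theorem~1]{R:T}, and that it is finite if the jump costs have a positive lower bound \cite[Theorem~2]{R:T}. The proof passes through four lemmas, the first of which is an induction over the iterations with four cases.

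The algorithm is a best-first search, for which there is a classical theory \cite{R:LW, R:HNR, R:DP}. The closest general argument is that of Hart, Nilsson, and Raphael \cite[Lemma~1 and Theorem~1]{R:HNR}. It rests on the fact that the first unexpanded node of an optimal path is waiting to be selected. Related arguments are given for trajectory optimization in \cite{R:MLG, R:TM}.

In this work, both theorems of \cite{R:T} are derived from a single short lemma. Along any discrete sequence, the numbers of times that the successive entries have been removed from the search set form a non-increasing chain between $1$ and $0$. This shows at once that no entry is processed twice and that no sequence is lost. The use of the first unexpanded node is taken from \cite{R:HNR}. Cutting an execution at a jump and bounding the number of jumps by their cost are taken from \cite{R:T}. The contribution is the shorter route through the chain. Every step is proved here, and no result of the cited works is used in the proofs.

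Two points about the statements should be made at the outset. First, the proofs in \cite{R:T} take the subroutines to solve their subproblems globally. This premise is stated below as Assumption~\ref{A:1}, and correctness can fail without it. Second, the number of iterations is said in \cite{R:T} to be \emph{less than} a certain number $\mathcal{N}$. That wording is false, so the statement proved here is \emph{at most} $\mathcal{N}$, which is also what the argument in \cite{R:T} yields.

Sections~\ref{S:PB} and~\ref{S:ALG} recall the problem and the algorithm. Section~\ref{S:PF} contains the whole proof. Section~\ref{S:RX} compares it with the earlier proofs and notes an extension. Section~\ref{S:EX} gives examples for the two points above, and a conclusion follows.

\textit{Notation}: We write $[m..n]$ for the set of integers $i$ with $m\le i\le n$. A sequence $b$ has length $|b|$, and $b_{m..n}$ stands for $(b_m,\dots,b_n)$, which is empty if $n<m$. The infimum of the empty set is $\infty$, and $\mathbf{1}$ is a column vector of ones.

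\section{Hybrid MPC Problem}
\label{S:PB}

The setting in this section is that of \cite{R:T}, without the smoothness conditions that are required there for the HMP.

\subsection{Hybrid system and its time response}

\begin{definition}
A hybrid system consists of finite sets $Q$ and $\Sigma$ of discrete states and discrete inputs, a set of jumps $\Theta\subseteq Q\times\Sigma\times Q$, a domain $D_q\subseteq\mathbb{R}^{n_x}$ and a vector field $f_q:D_q\times\mathbb{R}^{n_u}\to\mathbb{R}^{n_x}$ for each $q\in Q$, and a guard $G_\theta\subseteq\mathbb{R}^{n_x}$ and a reset map $R_\theta:\mathbb{R}^{n_x}\to\mathbb{R}^{n_x}$ for each $\theta\in\Theta$.
\end{definition}

\begin{definition}
\label{D:EX}
An execution $E=(t,q,\sigma,x,u)$ consists of times $t_0<\dots<t_{n-1}\le t_n$ with $n\ge1$, discrete states $q_1,\dots,q_n$, discrete inputs $\sigma_1,\dots,\sigma_{n-1}$, and trajectories $x$ and $u$ on $[t_0,t_n]$. With $\theta_i=(q_i,\sigma_i,q_{i+1})$ and $x_i^-=\lim_{\tau\uparrow t_i}x(\tau)$, they satisfy
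\begin{subequations}
\label{E:EX}
\begin{align}
&\dot{x}=f_{q_i}(x,u),\quad x\in D_{q_i}\quad\text{on }[t_{i-1},t_i), && i\in[1..n],\\
&\theta_i\in\Theta,\quad x_i^-\in G_{\theta_i},\quad x(t_i)=R_{\theta_i}(x_i^-), && i\in[1..n-1].
\end{align}
\end{subequations}
\end{definition}

In \cite{R:T}, a jump is also required to occur as soon as its guard is reached, except for controlled switchings, whose guard is $\mathbb{R}^{n_x}$ and whose time is free. The only operation on executions used below is cutting at a jump instant, which preserves this rule. Hence, the results hold with or without it.

\subsection{The hybrid MPC problem statement}

Given \emph{non-negative} flow costs $l_q$, jump costs $h_{i,\theta}$, and terminal costs $h^e_q$, the cost of an execution is
\begin{subequations}
\label{E:J}
\begin{align}
J(E)&=J_m(E)+h^e_{q_n}(x_n^-),\\
J_m(E)&=\sum_{i=1}^{n}\int_{t_{i-1}}^{t_i}l_{q_i}(x(\tau),u(\tau))\,d\tau+\sum_{i=1}^{n-1}h_{i,\theta_i}(x_i^-).
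\end{align}
\end{subequations}

The initial states $q_{ic}$, $x_{ic}$ and the horizon $T_h>0$ are fixed from now on. All executions have $t_0=0$, $q_1=q_{ic}$, and $x(0)=x_{ic}$. An execution is called \emph{admissible} if in addition $t_n=T_h$.

\begin{problem}
\label{PB:1}
Minimize $J$ over the admissible executions.
\end{problem}

The infimum in this problem is denoted by $J^*$.

\section{Hybrid MPC Algorithm}
\label{S:ALG}

\subsection{Subproblems with given discrete sequences}

A \emph{path} is a pair of sequences $p=(\sigma,q)$ with $|\sigma|=|q|-1$, $q_1=q_{ic}$, and $(q_i,\sigma_i,q_{i+1})\in\Theta$ for all $i<|q|$. Its length is $|p|=|q|$, and its prefixes are $p^j=(\sigma_{1..j-1},q_{1..j})$ for $j\in[1..|p|]$. The only path of length one is denoted by $p_{ic}$. Two subproblems are associated with a path $p$ of length $n$.

\begin{problem}
\label{PB:2}
Minimize $J$ over the admissible executions with path $p$.
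\end{problem}

\begin{problem}
\label{PB:3}
Minimize $J_m$ over the executions with path $p$ and $t_n=t_{n-1}$.
\end{problem}

Their infima are denoted by $V(1,p)$ and $V(0,p)$ respectively. In particular, $V(0,p_{ic})=0$. In \cite{R:T}, the two subproblems are passed to the subroutines $\mathtt{JPMPa}$ and $\mathtt{JPMPb}$.

\begin{assumption}
\label{A:1}
For each path $p$, the costs returned by $\mathtt{JPMPa}$ and $\mathtt{JPMPb}$ are $V(1,p)$ and $V(0,p)$ respectively.
\end{assumption}

This is not an additional restriction with respect to \cite{R:T}. The proofs of Lemmas~2 and~3 there use that the executions computed by the subroutines solve Problems~\ref{PB:2} and~\ref{PB:3}. Assumption~\ref{A:1} asks slightly less, since the infima need not be attained.

\subsection{Searching the discrete sequences}

The algorithm maintains a set $\mathcal{S}$ of \emph{entries} $(\nu,p)$ with $\nu\in\{0,1\}$. The value $V(\nu,p)$ is computed when the entry is inserted. The initial continuous input, which is also stored in \cite{R:T}, has no effect on the search and is omitted.

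\begin{center}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{\textbf{Algorithm 1} (the indirect MPC algorithm of \cite{R:T})}\\
\hline
1 & $(\hat\nu,\hat p)\gets(0,p_{ic})$; insert $(0,p_{ic})$ into the empty set $\mathcal{S}$\\
2 & \textbf{while} $\hat\nu=0$ \textbf{do}\\
3 & \quad insert $(1,\hat p)$ into $\mathcal{S}$\\
4 & \quad insert $(0,p)$ into $\mathcal{S}$ for each path $p$ that extends $\hat p$ by one jump\\
5 & \quad remove $(0,\hat p)$ from $\mathcal{S}$\\
6 & \quad $(\hat\nu,\hat p)\gets$ any entry of $\mathcal{S}$ with the least value of $V$\\
7 & \textbf{end}\\
\hline
\end{tabular}
\end{center}

An \emph{iteration} is one pass through lines 3--6. Line~6 is well defined because $\mathcal{S}$ is finite and contains $(1,\hat p)$. We write $\hat J=V(\hat\nu,\hat p)$, so that $\hat J$ is the least value in $\mathcal{S}$ whenever line~2 is reached. After termination, the inputs to the plant are taken from a solution of Problem~\ref{PB:2} for $\hat p$.

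\section{Correctness and finiteness of the algorithm}
\label{S:PF}

Both properties are consequences of the following lemma.

\begin{lemma}
\label{LM:1}
Under Assumption~\ref{A:1}, Algorithm~1 removes no entry twice, and $\hat J\le J^*$ whenever line~2 is reached.
\end{lemma}

\begin{proof}
Fix a visit to line~2 and a path $p$ of length $n$. Consider the entries
\[
s_1=(0,p^1),\quad\dots,\quad s_n=(0,p^n),\quad s_{n+1}=(1,p),
\]
and let $r_j$ be the number of times that $s_j$ has been removed so far. The entry $s_1$ is inserted once, and $s_{j+1}$ is inserted exactly in the iterations that remove $s_j$. No entry is removed more often than it is inserted, and $s_{n+1}$ is never removed. Therefore,
\begin{equation}
\label{E:CH}
1\ \ge\ r_1\ \ge\ \dots\ \ge\ r_n\ \ge\ r_{n+1}=0 .
\end{equation}
As $p$ is arbitrary, $r_n\le1$ is the first claim. Moreover, the first $s_j$ with $r_j=0$ has been inserted and not removed, so it belongs to $\mathcal{S}$.

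Now let $p$ be the path of an admissible execution $E$. Then $V(s_{n+1})\le J(E)$ by definition. For $j\le n$, restrict $E$ to $[0,t_{j-1}]$, with path $p^j$ and times $(t_0,\dots,t_{j-1},t_{j-1})$. The result satisfies \eqref{E:EX}, since its last flow interval is empty, so it is feasible in Problem~\ref{PB:3} for $p^j$. Its cost $J_m$ is a sum of some of the non-negative terms of $J(E)$, which gives $V(s_j)\le J(E)$. Since one of $s_1,\dots,s_{n+1}$ belongs to $\mathcal{S}$, we get $\hat J\le J(E)$. Taking the infimum over $E$ gives the second claim.
\end{proof}

\subsection{Correctness of the algorithm}

\begin{theorem}
\label{TH:1}
Under Assumption~\ref{A:1}, if Algorithm~1 terminates, then $\hat J=J^*$, and every solution of Problem~\ref{PB:2} for the final path $\hat p$ solves Problem~\ref{PB:1}.
\end{theorem}

\begin{proof}
At termination, $\hat J=V(1,\hat p)$ is the infimum of $J$ over a set of admissible executions, so $\hat J\ge J^*$. Lemma~\ref{LM:1} gives equality. A solution of Problem~\ref{PB:2} for $\hat p$ is thus an admissible execution with cost $J^*$.
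\end{proof}

The execution denoted by $E_{opt}(1,\hat\sigma,\hat q,x_{ic})$ in \cite{R:T} is such a solution. Hence, this result contains \cite[Theorem~1]{R:T}.

\subsection{Finiteness of the algorithm}

Let $\mathcal{N}(m,q_{ic})$ be the number of paths of length at most $m$. This is the same number as in \cite{R:T}. Indeed, if $[\Theta_a]_{q,q'}$ is the number of inputs $\sigma$ with $(q,\sigma,q')\in\Theta$, then expanding the matrix products gives
\[
\mathcal{N}(m,q_{ic})=\sum_{i=0}^{m-1}\big[\Theta_a^i\mathbf{1}\big]_{q_{ic}} .
\]

\begin{theorem}
\label{TH:2}
Suppose that Assumption~\ref{A:1} holds, that $J^*<\infty$, and that all jump costs are at least $h_{min}>0$. Then Algorithm~1 terminates after at most $\mathcal{N}(m,q_{ic})$ iterations, where $m=1+\lfloor J^*/h_{min}\rfloor$.
\end{theorem}

\begin{proof}
An execution with path $\hat p$ has $|\hat p|-1$ jumps. Hence, at the start of each iteration, Lemma~\ref{LM:1} gives
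\[
(|\hat p|-1)\,h_{min}\le V(0,\hat p)=\hat J\le J^* ,
\]
so $|\hat p|\le m$. The iteration removes $(0,\hat p)$, so by the same lemma no two iterations start with the same $\hat p$.
\end{proof}

If $E$ solves Problem~\ref{PB:1}, then $J^*=J(E)$, and $m$ is the integer in \cite[Theorem~2]{R:T}. The counterpart of \cite[Corollary~1]{R:T} requires no positive lower bound on the jump costs.

\begin{corollary}
Under Assumption~\ref{A:1}, if the condition $|\hat p|\le m$ is added to line~2 for an integer $m\ge1$, then there are at most $\mathcal{N}(m,q_{ic})$ iterations.
\end{corollary}

\begin{proof}
The modified run is an initial part of a run of Algorithm~1. By Lemma~\ref{LM:1}, its iterations start with distinct paths, all of length at most $m$.
\end{proof}

\section{Remarks on the Proof}
\label{S:RX}

\subsection{Comparison with the earlier proofs}

The analysis needs two facts about the search set: each path keeps a representative in it, and no entry is processed twice. In \cite{R:T}, the first fact is Lemma~1, an induction with two alternative predicates and four cases. The second is used without proof in Lemma~4 there.

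The arguments for best-first search also divide the work. In \cite{R:HNR}, which treats general graphs, the first fact is a lemma, after which three kinds of failure are excluded in turn and repeated expansions are bounded separately. In \cite[Lemma~4 and Theorem~2]{R:MLG}, the first fact is a loop invariant and termination is taken as given. In \cite[Theorems~1 and~2]{R:TM}, where the algorithm also prunes, termination uses an induction over prefixes, and optimality has its own argument with three cases.

Here, both facts are read from \eqref{E:CH}. The upper bound $1$ excludes repetition, and the first zero locates the representative. This merger is the simplification with respect to the general arguments, and it is possible because each entry has at most one parent. Also, no optimal execution has to be chosen, and no argument by contradiction is needed.

\subsection{Inexact lower bounds}

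For a value with $\nu=0$, Theorem~\ref{TH:1} uses only that it does not exceed the infimum in Problem~\ref{PB:3}. Theorem~\ref{TH:2} also uses that it is at least $(|p|-1)h_{min}$. Hence, both theorems remain valid, with the same proofs, if $\mathtt{JPMPb}$ returns any value between these two bounds.

\section{Case Studies}
\label{S:EX}

In both examples, $n_x=n_u=1$, the domains and guards are $\mathbb{R}$, the resets are identities, and each jump costs $1$. All jumps are thus controlled switchings in the sense of \cite[Remark~1]{R:T}.

\subsection{The iteration bound is attained}

Take any $Q$, $\Sigma$, $\Theta$ and any integer $m\ge1$. Let $f_q=0$, $l_q=0$, and $h^e_q=m-\frac12$ for all $q$. Every path is realized by executions, and
\[
V(0,p)=|p|-1,\qquad V(1,p)=|p|-1+m-\tfrac12 .
\]
Thus $J^*=m-\frac12$, and Theorem~\ref{TH:2} with $h_{min}=1$ gives the bound $\mathcal{N}(m,q_{ic})$.

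By Theorems~\ref{TH:1} and~\ref{TH:2}, the algorithm stops with $\hat J=m-\frac12$. For a path $p$ of length $n\le m$, the entries $s_1,\dots,s_n$ have values below $\hat J$, so none of them is in the final set $\mathcal{S}$. The first zero in \eqref{E:CH} is therefore $r_{n+1}$, which means that $(0,p)$ has been removed. Hence, there are exactly $\mathcal{N}(m,q_{ic})$ iterations, and the bound cannot be made strict.

\subsection{The assumption on the subroutines is needed}

Let $Q=\{1,2\}$ with a single jump from $1$ to $2$, and let $q_{ic}=1$, $x_{ic}=0$, $T_h=3$, and
\[
f_1=1,\quad f_2=0,\quad l_1=1+\tfrac12u^2,\quad l_2=\tfrac12u^2,\quad h^e_1=h^e_2=\tfrac12(x-2)^2 .
\]
This system is affine with quadratic costs, and $u=0$ is optimal in every subproblem. Without a jump, the cost is $\frac72$. With a jump at $\tau\in(0,3]$, it is $\tau+1+\frac12(\tau-2)^2$, so $J^*=\frac52$ is attained at $\tau=1$. For the path with a jump, the cost in Problem~\ref{PB:3} is $\tau+1$, whose infimum $1$ is not attained. Under Assumption~\ref{A:1}, the algorithm finds $J^*$ in two iterations.

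The implementation of $\mathtt{JPMPb}$ in \cite{R:T} instead solves the HMP equations and returns $\infty$ if they have no solution. In this example, the equations of \cite[Proposition~2]{R:T} make the costate zero on both sides of the jump. Continuity of the Hamiltonian then requires $l_1=l_2$ at $u=0$, which is impossible. So $\infty$ is returned, and the algorithm stops after one iteration with the non-optimal cost $\frac72$. Solving the necessary conditions is therefore not a substitute for Assumption~\ref{A:1}, either here or in \cite{R:T}.

\section{Conclusion}

The correctness and finiteness theorems of \cite{R:T} were derived from one chain of inequalities between removal counts, under the original premise that the subproblems are evaluated exactly. For a feasible problem whose jump costs have a positive lower bound, the iteration bound was proved in its non-strict form, which is attained. Identifying the hybrid systems for which the HMP equations do deliver the optimal subproblem values is a separate question that was not addressed here.

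\end{document}
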